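# Reconstructing a neural net and its activation functions from its output

Claude

*Autonomous unpublished manuscript*

## Introduction.

A feed-forward neural net builds a function of $d$ real inputs out of affine maps and functions of one variable. Its neurons are listed in order, and neuron $v$ computes

$$g_v=\theta_v+\sum_u\omega_{vu}x_u,\qquad x_v=\sigma_v(g_v),\tag{1}$$

where $u$ runs over the inputs and the earlier neurons. The outputs are affine combinations of inputs and neurons. The function $\sigma_v$ is the *activation* of $v$.

Fefferman [F] proved that a generic layered net with activation $\tanh(z/2)$ is determined by its output, up to permutations and signs. He asked for minimal hypotheses on the net, and for other activations. In this paper we prove a uniqueness theorem with no generic conditions, in which *the activations are themselves unknown and may differ from neuron to neuron*.

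The activations may be taken, for instance, from the space $\mathcal V$ of all finite sums

$$\sigma(z)=\sum_k q_k(z)\,p_k(z)\tag{2}$$

that are real and finite on $\mathbb R$ and are $o(|z|^2)$ outside a plane set of density zero. Here the $q_k$ are polynomials, and the $p_k$ are arbitrary periodic meromorphic functions of finite order, each with its own complex period. This space contains every real rational function of $e^z$ bounded on $\mathbb R$, such as $\tanh$, the logistic function and $\operatorname{sech}$. It contains their products with $z$, such as SiLU and Mish. It also contains $1/(2+\cos z)$ and every real elliptic function without real poles.

Some changes in a net plainly leave the output alone.

(3) One may relabel the neurons, or apply an affine change to $g_v$ and undo it in $\sigma_v$.

(4) One may remove an affine summand from $\sigma_v$ and pass it directly to the later neurons.

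(5) One may delete constant or unused neurons, and treat neurons with proportional weights as a single node.

Our main theorem says that there are no others. *If two nets with activations in $\mathcal V$ have the same output, then (3), (4), (5) bring them to the same reduced form.* Depth, widths and connections are arbitrary.

The proof uses only the positions of poles, so it also applies to many activations with no periodicity and no bound on their growth. For example, *Fefferman's conclusion holds, under minimal hypotheses on the net, for every real odd meromorphic activation with the same pole set as $\tanh$.* The orders and residues of the poles are irrelevant, and one may add any real odd entire function.

Here is an outline of the argument. The point is to show that a sum

$$f_1(h_1)+\dots+f_k(h_k)\tag{6}$$

cannot be affine if the $f_i$ are non-affine activations and the $h_i$ are non-constant outputs of nets, none an affine function of another. As in [F], we continue analytically in one input. By induction on depth, the deepest $h_i$ have poles. Near such a pole we look for a point at which exactly one term of (6) is singular.

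If there is no such point, two terms share a positive proportion of their poles. For $\tanh$ this is easy to exclude, since its poles form one arithmetic progression. In our setting the poles may lie on infinitely many progressions, with several differences and with unbounded local density. An example is the sigmoid $\sum_{k\ge1}2^{-k}\tanh(z-\sqrt k)$.

We use the shared poles to produce a map $w\mapsto w+\delta(w)$, with $\delta$ non-constant, that sends many poles to poles. Repeated commutators with translations give further maps of this kind, whose displacements are smaller and smaller. Composing maps from separated scales yields more poles than any power of the radius allows. This is the contradiction.

The hypotheses on the activations are not idle. Section I.C shows that $o(|z|^2)$ cannot be replaced by $O(|z|^2)$, and that poles merely asymptotic to a progression do not suffice. We do not treat entire activations such as $\sin$ and GELU, or branched ones such as softplus. We do not know whether our polynomial bound on the number of poles is necessary.

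For one hidden layer of $\tanh$ neurons, uniqueness is due to Sussmann [S]. The closest work to ours is that of Vlačić and Bölcskei. In [VB1] they obtained minimal hypotheses for a specially constructed family of activations. In [VB2] they settled the case of $\tanh$, and of any single known activation given by a suitable series of equally spaced translates of $\tanh$. Their general criterion concerns activations with simple poles, and rests on alignment conditions which they verify for those series. Our theorem includes those activations. Our induction on depth follows [F] and [VB2]; the new ingredient is Section II.

Grohs and Trödler [GT] use "private poles" to prove that the parametrization of regular $\tanh$ nets has full rank, and we borrow their term. Recent results for polynomial and ReLU activations are in [KMMM], [GM] and [ZB]. Producing maps near the identity by commutators is a standard device for groups of analytic germs; see [N]. Repeated differencing at separated scales is used for sum sets in [HRR].

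## I. Statement of the Main Results.

### A. Definitions.

A *progression with difference* $e\neq0$ is a set $w+\mathbb Ze\subset\mathbb C$. For $P\subset\mathbb C$, let $n_P(\rho)$ be the number of $w\in P$ with $|w|\le\rho$.

(1) **Definition.** *An infinite set $P\subset\mathbb C$ is striped if there are a finite set $E\subset\mathbb C\setminus\{0\}$ and a constant $C$ such that, for all large $\rho$,*

(2) $n_P(\rho)\le\rho^C$, *and*

(3) *the points of $P$ with $|w|\le\rho$ can be covered by at most $C\,n_P(C\rho)/\rho$ progressions with differences in $E$.*

At least one progression is needed in (3). Hence a striped set satisfies $n_P(\rho)\ge c\rho$ for large $\rho$, with $c>0$.

(4) **Definition.** *An activation is a meromorphic function on $\mathbb C$ that is real and finite on $\mathbb R$. A real vector space $V$ of activations is admissible if it contains the real affine functions, is closed under $f(z)\mapsto f(az+b)$ for real $a\ne0$ and $b$, and the poles of each non-affine $f\in V$ form a striped set.*

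Merging neurons with proportional weights produces a node that sends different functions along different edges. We therefore allow this from the start. A *net over $V$*, with input $t\in\mathbb R^d$, is a finite ordered list of *nodes* $v$, computing

$$h_v(t)=\ell_v(t)+\sum_u f_{vu}(h_u(t)).\tag{5}$$

Here $\ell_v$ is affine, $f_{vu}\in V$, and $f_{vu}=0$ unless $u$ precedes $v$. The net has finitely many *outputs*, also of the form (5), which may use all the nodes. We call $(\ell_v,(f_{vu})_u)$ the *row* of the node or output $v$. This model includes the Kolmogorov–Arnold architecture of [L].

The nets of the introduction will be called *ordinary*. They are the case $h_v=g_v$, $f_{vu}=\omega_{vu}\sigma_u$.

A net is *reduced* if it has the following properties.

(6) $\ell_v(0)=0$ for every node, and $f_{vu}(0)=f_{vu}'(0)=0$ in every row.

(7) The rows of the nodes are non-zero, and no two are proportional.

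(8) For every node $u$ there is a node or output $v$ with $f_{vu}\ne0$.

Any net can be reduced without changing its output. Treat the nodes in order. At node $v$, subtract $\ell_v(0)$ from $\ell_v$ and shift the outgoing functions to compensate. Write each outgoing function as
$$f_{wv}(z)=\alpha+\beta z+f^\circ_{wv}(z),$$
with $f^\circ_{wv}$ vanishing to second order at $0$. Replace it by $f^\circ_{wv}$, and add $\alpha+\beta\cdot(\text{row of }v)$ to the row of $w$.

If the row of $v$ is zero, delete $v$. If it is $\lambda$ times the row of an earlier node $u$, delete $v$ and add $f^\circ_{wv}(\lambda z)$ to $f_{wu}(z)$ for every $w$. When all nodes have been treated, delete those violating (8), from last to first.

Two reduced nets are *isomorphic* if there are a bijection $v\mapsto v'$ of their nodes and real numbers $\lambda_v\neq0$ such that

$$\tilde\ell_{v'}=\lambda_v\ell_v,\qquad \tilde f_{v'u'}(\lambda_uz)=\lambda_vf_{vu}(z).\tag{9}$$

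These equations are also required for outputs, with $v'=v$ and $\lambda_v=1$. They give $\tilde h_{v'}=\lambda_vh_v$, so isomorphic nets have the same output.

### B. The Main Theorems.

(1) **Uniqueness Theorem.** *Let $V$ be admissible. Two reduced nets over $V$ have the same output if and only if they are isomorphic.*

The outputs are real-analytic, so equality on a set of positive measure is enough.

(2) **Theorem.** *The following spaces are admissible.*

(a) *The space $\mathcal V$ of the introduction.*

(b) *The span of the affine functions and of all activations $p$ with these properties: $p$ has a period $ib$, with $b>0$ depending on $p$; its poles satisfy* (A.2)*; and*
$$\sup_{y\in\mathbb R}|p(x+iy)|=o(e^{2\pi|x|/b})$$
*as $|x|\to\infty$ outside a set of density zero in $\mathbb R$.*

(c) *The span of the affine functions and the functions $\sigma(az+b)$, for any one odd or even activation $\sigma$ whose poles are the non-zero points of a non-empty periodic subset of $i\mathbb R$.*

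*In case* (c)*, the functions $\sigma(az+b)$ with $a>0$, $b\in\mathbb R$ are linearly independent modulo affine functions.*

The activations of [VB2] are the real series
$$C+\sum_{k\in\mathbb Z}c_k\bigl(\operatorname{sgn}k+\tanh(\pi(z-ka)/b)\bigr)$$
whose coefficients obey an exponential bound of rate smaller than that of $e^{2\pi a|k|/b}$. Summing geometric series on the lines $\operatorname{Re}z=x$ with $\operatorname{dist}(x,a\mathbb Z)\ge1/|x|$ shows that they all belong to the one space (b).

For ordinary nets we obtain two corollaries.

(3) **Corollary.** *Consider an ordinary net whose activations lie in an admissible space. The constant $1$, the inputs and the functions $x_v$ are linearly independent if and only if*

(i) *every neuron has a non-zero incoming weight, and*

(ii) *for every class of neurons with proportional weight vectors $(\omega_{vu})_u=a_v\omega$, the functions $\sigma_v(a_vz+\theta_v)$ are linearly independent modulo affine functions.*

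(4) **Corollary.** *Let $\sigma$ be odd and as in* (2c)*. Consider ordinary nets with activation $\sigma$ in which every neuron has a non-zero incoming and a non-zero outgoing weight, and no two neurons have the same vector $(\theta_v,(\omega_{vu})_u)$ up to sign. Two such nets with the same output differ only by a relabelling and sign changes of the neurons.*

If a hypothesis on the net in (4) fails, a neuron can be removed without changing the output. For $\sigma(z)=\tanh(z/2)$, the generic conditions of [F] imply these hypotheses, so (4) contains Fefferman's theorem.

### C. Two Counterexamples.

The identity
$$(t_1+t_2)^2+(t_1-t_2)^2=2t_1^2+2t_2^2$$
shows that uniqueness fails in any space containing $z^2$. Thus $o(|z|^2)$ cannot be weakened to $O(|z|^2)$ in the definition of $\mathcal V$. The activation $\sigma(z)=\tanh z+z^2$ satisfies $\sigma(z)+\sigma(-z)=2z^2$, so the parity assumption in (B.2c) cannot simply be dropped.

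Next, consider $G(u)=\tanh(u+1/u)$. It is holomorphic near the unit circle, odd, and invariant under $u\mapsto1/u$. Splitting its Laurent series gives

$$\tanh(u+1/u)=f(u)+f(1/u),\tag{1}$$

with $f$ real, odd and holomorphic near the closed unit disc. Equation (1) continues $f$ meromorphically to $\mathbb C$. It is an activation tending to $\pm1$ at $\pm\infty$, and its poles are at $iy+O(1/|y|)$, for $y\in\pi(\mathbb Z+\frac12)$.

Now put $u=2+\tanh t$. If $\tanh c=1/2$, then $1/u=(2-\tanh(t+c))/3$. Thus both sides of (1) are outputs of ordinary nets with two hidden layers. Their reduced forms have two and three nodes respectively. Uniqueness therefore fails if $f$ is allowed together with $\tanh$, although their poles are asymptotically the same.

## II. Striped Sets.

### A. Preliminaries.

(1) **Lemma.** *Let $X$ be a non-empty subset of a disjoint union of at most $|X|/2$ integer intervals, having at most $K|X|$ points in all. Then there is an integer $1\le a\le4K$ such that, for at least $|X|/(16K)$ points $x\in X$, the point $x+a$ lies in the same interval and in $X$.*

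PROOF. There are at least $|X|/2$ gaps between consecutive points of $X$ in a common interval. Their lengths sum to at most $K|X|$, so at most $|X|/4$ of them exceed $4K$. Take the most frequent length among the others. ∎

The next lemma is a simple form of the selection of Pólya peaks.

(2) **Lemma.** *Let $n(R)$ be non-decreasing, with $cR\le n(R)\le R^C$ for large $R$. There is a sequence $R\to\infty$ along which $n(R/4)\le n(R)/2$, and $n(KR)=O(n(R))$ for every fixed $K$.*

PROOF. For large integers $j$ put $b_j=\log_2n(2^j)$. Given a large $k$, choose $j$ to maximize
$$b_j-j/2-C\max(0,j-k).$$
The maximum exists because $b_j\le Cj$. It is at least $k/2-O(1)$, so $j\to\infty$ with $k$. Maximality gives $b_{j-2}\le b_j-1$, and $b_{j+s}\le b_j+(C+\frac12)s$ for $s\ge0$. Take $R=2^j$. ∎

### B. The Private Pole Lemma.

**Private Pole Lemma.** *Let $P_1,\dots,P_k$ be striped sets, $k\geq1$. Let $h_1,\dots,h_k$ be meromorphic near $z_0$, each with a pole there. Assume that there is no identity $h_j=\alpha h_i+\beta$ with $i\ne j$ and $\alpha,\beta\in\mathbb C$. Then every punctured neighborhood of $z_0$ contains a point $z$ such that $h_i(z)\in P_i$ for exactly one $i$.*

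In the next two subsections we work along a sequence, and pass to subsequences finitely many times. The letter $c$ denotes positive constants. These, and all implied constants, are independent of the position in the sequence.

### C. Maps that Preserve Many Points.

(1) **Lemma.** *Let $\delta$ be a non-constant convergent power series in $w^{-1/m}$. Suppose given a sequence of points $w_0$ with $\rho=|w_0|\to\infty$, of branches of $w^{-1/m}$ on the discs $D(w_0,\rho/2)$, and of non-empty finite sets $A\subset D(w_0,\rho/4)$. Put $r=\lfloor\sqrt\rho\rfloor$ and $I=\{0,\dots,r-1\}$.*

*Assume that at least $cr|A|$ pairs $(w,k)\in A\times I$ satisfy $w+\delta(w+k)\in A$. Then, for every $N\geq1$, we have $|A|\ge c_Nr^N$ along a subsequence.*

PROOF. Write $\delta(w)=\kappa+\beta w^{-\nu}+\cdots$, with $\beta\ne0$ and $\nu>0$. For an integer $a\ge1$, consider the equation

$$\delta^*(w)=\delta(w)-\delta\bigl(w+a+\delta^*(w)\bigr).\tag{2}$$

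In the variable $s=w^{-1/m}$ we have
$$(w+a+y)^{-1/m}=s\bigl(1+(a+y)s^m\bigr)^{-1/m}.$$
So the right side of (2) is holomorphic in $s$ and $y=\delta^*$, and vanishes identically when $s=0$. By the implicit function theorem, (2) has a solution $\delta^*$ that is a convergent power series in $s$ with no constant term. Its leading term is
$$\delta^*(w)\sim-a\,\delta'(w)\sim a\nu\beta\,w^{-\nu-1}.$$

We shall define $\delta_1=\delta$ and $\delta_{l+1}=\delta_l^*$, choosing a suitable $a$ at each step. Whatever the choices, with $\nu_l=\nu+l-1$ and constants $\beta_l\neq0$ we have

$$\delta_l'(w)\sim\beta_l\,w^{-\nu_l-1}\quad(l\ge1),\qquad \delta_l(w)=O(|w|^{-\nu_l})\quad(l\ge2).\tag{3}$$

Put $\gamma_{l,k}(w)=w+\delta_l(w+k)$ for $k\in I$. On $D(w_0,\rho/3)$ these maps have derivative $1+o(1)$, so they are injective. By (2),

$$\gamma_{l,k+a}\circ\gamma_{l+1,k}=\gamma_{l,k}\quad\text{on }A,\qquad\text{for }k,\,k+a\in I.\tag{4}$$

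We now construct sets $A=A_0\supset A_1\supset\cdots\supset A_{2N-1}$ with the following properties, where $c_l>0$.

(5) At least $c_lr|A|$ pairs $(w,k)\in A_{l-1}\times I$ satisfy $\gamma_{l,k}(w)\in A_{l-1}$.

(6) $A_l$ is non-empty, and for every $w\in A_l$ at least $c_lr/2$ values of $k\in I$ satisfy $\gamma_{l,k}(w)\in A_{l-1}$.

For $l=1$, (5) is our hypothesis. Given (5), let $A_l$ consist of the points that occur in at least $c_lr/2$ of its pairs. These points account for at least $c_lr|A|/2$ pairs, so (6) holds.

Map the pairs with $w\in A_l$ into $A\times I$ by $(w,k)\mapsto(\gamma_{l,k}(w),k)$. This map is injective, so its image $X$ has at least $c_lr|A|/2$ elements. Apply Lemma A.1 to the $|A|$ intervals $\{y\}\times I$. It gives a bounded integer $a\ge1$, which we make constant by passing to a subsequence, and at least $c_{l+1}r|A|$ elements $(y,k)\in X$ with $(y,k+a)\in X$.

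For each such element there are $w,w'\in A_l$ with
$$\gamma_{l,k}(w)=y=\gamma_{l,k+a}(w').$$
Define $\delta_{l+1}$ using this $a$. Then (4) and injectivity give $w'=\gamma_{l+1,k}(w)$. Different elements $(y,k)$ give different pairs $(w,k)$. This proves (5) for $l+1$ and completes the construction.

Fix a point of $A_{2N-1}$, and apply to it maps $\gamma_{l,k_l}$ for
$$l=2N-1,\ 2N-3,\ \dots,\ 3,\ 1,$$
in that order. By (6), at step $l$ there are at least $c_lr/2$ choices of $k_l$ that lead into $A_{l-1}$. For $l\geq3$ this set is contained in $A_{l-2}$, so we can continue. We obtain at least $c_Nr^N$ sequences $(k_l)$ whose endpoints lie in $A$. It remains to show that the endpoints are distinct.

Suppose two sequences have the same endpoint, and let $l$ be the smallest index at which they differ, with values $k\ne k'$. The steps after step $l$ use the same injective maps. Hence the two positions $u,u'$ just before step $l$ satisfy

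$$u+\delta_l(u+k)=u'+\delta_l(u'+k').\tag{7}$$

All earlier steps have index at least $l+2$. Since the starting point is common, (3) gives
$$|u-u'|=O(\rho^{-\nu_l-2}).$$
The segment from $u+k$ to $u'+k'$ therefore has length between $1/2$ and $r$, and $r=o(\rho)$. On this segment $\delta_l'$ is constant up to a factor $1+o(1)$, and its modulus is comparable to $\rho^{-\nu_l-1}$. So (7) gives $|u-u'|\ge c\rho^{-\nu_l-1}$. For large $\rho$ the two estimates are incompatible. ∎

### D. Proving the Private Pole Lemma.

Move $z_0$ to infinity. Then $h_i$ is holomorphic for $|z|\ge R_0$ and has a pole of order $m_i\ge1$ at infinity. Put
$$S_i=\{z:|z|\ge R_0,\ h_i(z)\in P_i\},\qquad S=\bigcup_iS_i.$$
Suppose the lemma is false. After increasing $R_0$, every point of $S$ lies in at least two of the $S_i$.

Every large $w$ has $m_i$ preimages under $h_i$, of modulus comparable to $|w|^{1/m_i}$. Consequently $cR\le n_S(R)\le R^C$ for large $R$. Choose $R\to\infty$ by Lemma A.2, and write $n=n_S(R)$. Then

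(1) at least $n/2$ points of $S$ satisfy $R/4<|z|\le R$.

Moreover $n_{P_i}(KR^{m_i})=O(n)$ for every fixed $K$. Let $E_i$ be the set of differences belonging to $P_i$. Condition (I.A.3) now shows that

(2) $h_i(S_i\cap\{|z|\le R\})$ is covered by $O(n/R^{m_i})$ progressions with differences in $E_i$.

Cover the annulus in (1) by boundedly many discs $D(R\zeta,\varepsilon R)$ with $1/4\le|\zeta|\le1$. Take $\varepsilon$ so small that, for large $R$, each $h_i$ is injective on $D(R\zeta,2\varepsilon R)$ and maps it into $D(h_i(R\zeta),|h_i(R\zeta)|/5)$.

To each point in (1) assign a disc containing it, two indices $i\ne j$ with the point in $S_i\cap S_j$, and the differences of progressions from (2) that contain its two images. There are boundedly many possible assignments. Along a subsequence, one fixed assignment is shared by a set $Y$ of at least $cn$ points.

Name its two indices so that $m_i\le m_j$. Divide $h_i$ and $h_j$ by the two differences. Then

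(3) $h_i(Y)$ lies on $O(n/R^{m_i})$ cosets of $\mathbb Z$, and $h_j(Y)$ lies on $O(n/R^{m_j})$ cosets of $\mathbb Z$.

The set $h_j(Y)$ has at least $cn$ points, all of modulus $O(R^{m_j})$. By (3) it is contained in $o(n)$ disjoint translates of integer intervals, with $O(n)$ points in all. Lemma A.1 gives an integer $a\ge1$, constant along a subsequence, such that

(4) $h_j(y)+a\in h_j(Y)$ for at least $cn$ points $y\in Y$.

Write $h_j=\chi^{m_j}$ with $\chi$ univalent at infinity, and define the germ
$$T=\chi^{-1}\circ\bigl(\chi\cdot(1+a/h_j)^{1/m_j}\bigr).$$
It is not the identity, and it satisfies
$$h_j\circ T=h_j+a,\qquad T(z)=z+O(|z|^{1-m_j}).$$
Since $h_j$ is injective on the doubled disc, the points in (4) satisfy $T(y)\in Y$.

The function $\Delta=h_i\circ T-h_i$ is $O(|z|^{m_i-m_j})$, so it is holomorphic at infinity. We claim that it is not constant. Otherwise, differentiating the equations for $h_i\circ T$ and $h_j\circ T$ shows that $q=h_i'/h_j'$ satisfies $q\circ T=q$. A non-constant function $q$ holomorphic at infinity has
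$$q(T(z))-q(z)\sim q'(z)\,(T(z)-z)\ne0.$$
Hence $q$ is constant. This makes $h_j$ an affine function of $h_i$, contrary to hypothesis, and proves the claim.

It follows that $\delta=\Delta\circ h_i^{-1}$ is a non-constant convergent power series in $w^{-1/m_i}$. Put $w_0=h_i(R\zeta)$ and $\rho=|w_0|$, so that $\rho$ is comparable to $R^{m_i}$. Use the branch of $h_i^{-1}$ that takes $w_0$ to $R\zeta$. By (4), at least $cn$ points $w\in h_i(Y)$ satisfy
$$w+\delta(w)\in h_i(Y).$$

With $r$ and $I$ as in Lemma C.1, let
$$A=\{w-k:\ w\in h_i(Y),\ k\in I\}\subset D(w_0,\rho/4).$$
By (3), this set lies on $O(n/\rho)$ cosets of $\mathbb Z$, and so $|A|=O(n)$. For each of the $cn$ points $w$ just found and each $k\in I$, the point $w'=w-k$ belongs to $A$, and so does
$$w'+\delta(w'+k)=w+\delta(w)-k.$$
Thus Lemma C.1 applies. For every $N$ it gives $n\ge c_NR^{N/2}$ along a subsequence. For $N>2C$ this contradicts $n\le R^C$. ∎

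## III. Analytic Continuation.

### A. The Separation Theorem.

Fix an admissible space $V$. Let $\mathcal F_0$ be the space of affine functions on $\mathbb R^d$. Let $\mathcal F_{l+1}$ be spanned by $\mathcal F_l$ and the functions $f(h)$ with $f\in V$, $h\in\mathcal F_l$. The union $\mathcal F$ of these spaces contains every function computed in a net over $V$. The *rank* of $h\in\mathcal F$ is the least $l$ with $h\in\mathcal F_l$.

Two non-constant functions are *related* if one is a real affine function of the other. Related functions have the same rank. A *proper sum* is an expression

$$f_1(h_1)+\dots+f_k(h_k),\qquad k\ge1,\tag{1}$$

in which the $f_i\in V$ are non-affine and the $h_i\in\mathcal F$ are non-constant and pairwise unrelated. It has *level* $l$ if all the $h_i$ have rank $l$.

(2) **Separation Theorem.** *A proper sum is never an affine function.*

We shall use the following observation.

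(3) A function of rank $l\ge1$ is a proper sum of level $l-1$ plus a function of rank less than $l$.

To see this, write the function as in the definition of $\mathcal F_l$. Combine terms with related arguments, using the invariance of $V$. Each term $f(h)$ in which $f$ is affine, or $h$ is constant or of rank less than $l-1$, belongs to $\mathcal F_{l-1}$. Some other term must remain, because the rank is $l$.

### B. One Input.

Assume $d=1$, and fix a proper sum. Choose a representation (A.3) for each of its arguments of positive rank. Do the same for every function of positive rank in these representations, and continue. Ranks decrease, so only finitely many functions and terms $f(h)$ occur. In this subsection we consider only these.

We define connected open sets $\mathbb C=\Omega_0\supset\Omega_1\supset\cdots$, all containing $\mathbb R$, such that the functions of rank at most $l$ continue holomorphically to $\Omega_l$. Given $\Omega_l$, every term $f(h)$ with $h$ of rank $l$ is meromorphic there and has no real poles. Remove the poles of all these terms to obtain $\Omega_{l+1}$. The removed set is discrete and closed in $\Omega_l$, so $\Omega_{l+1}$ is open and connected. The functions of rank $l+1$ are meromorphic on $\Omega_l$ and holomorphic on $\Omega_{l+1}$.

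(1) **Lemma.** *Every proper sum of level $l$ formed from the terms under consideration has a pole in $\Omega_l$.*

PROOF. Any two non-constant affine functions of one variable are related. So for $l=0$ the sum is a single term $f(at+b)$, which has poles by admissibility.

Let $l\ge1$, and consider a proper sum $\sum f_i(h_i)$ of level $l$. By (A.3) and the inductive hypothesis, $h_1$ has a pole $z_0\in\Omega_{l-1}$. All the $h_i$ are meromorphic at $z_0$. Let $J$ be the set of $i$ for which $h_i$ has a pole there.

For $i\notin J$, the function $f_i(h_i)$ is meromorphic at $z_0$. Hence there is a punctured neighborhood $U\subset\Omega_l$ of $z_0$ on which all these terms are holomorphic.

Suppose $h_j=\alpha h_i+\beta$ near $z_0$, with $i\neq j$. The identity extends to $\Omega_l$, and so holds on $\mathbb R$. There both functions are real and non-constant, so $\alpha$ and $\beta$ are real. This is impossible in a proper sum.

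We may therefore apply the Private Pole Lemma to the $h_i$ with $i\in J$ and the pole sets of the corresponding $f_i$. It gives a point of $U$ at which exactly one term has a pole. The sum has a pole at that point. ∎

Now let $l$ be the largest rank of an argument in the given sum. The terms whose arguments have rank $l$ together have a pole in $\Omega_l$, by (1). The remaining terms are holomorphic on $\Omega_l$. By the identity theorem, the sum cannot be affine on $\mathbb R$. This proves the Separation Theorem for $d=1$.

### C. Several Inputs.

Restriction to a line could make unrelated functions related, so we restrict to a curve computed from $V$.

We may assume that $V$ contains a non-affine $f$. It has poles, so it is not a polynomial. Then $V$ interpolates arbitrary real data at $1,\dots,N$, by a standard argument (compare [LLPS]). If it did not, there would be a non-zero vector $(c_j)$ with $\sum_jc_jf(aj+b)=0$ for all real $a,b$. Differentiating $k$ times at $a=0$ gives
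$$f^{(k)}(b)\sum_jc_jj^k=0.$$
Thus $\sum_jc_jj^k=0$ for every $k\ge0$, which forces all $c_j=0$.

Suppose that a proper sum $\sum f_i(h_i)$ equals an affine function $\ell$ on $\mathbb R^d$. Choose points $p_1,\dots,p_N$, with $p_1=p_2$, on which the $h_i$ are non-constant and pairwise unrelated. Choose a curve $\gamma:\mathbb R\to\mathbb R^d$, with coordinates in $V$, such that $\gamma(j)=p_j$.

The functions $h_i(\gamma(s))$ belong to the space $\mathcal F$ in one variable. They are non-constant and pairwise unrelated. None is related to $s$, since each takes equal values at $1$ and $2$. We have
$$\sum_if_i(h_i(\gamma(s)))=f_0(s),\qquad f_0=\ell\circ\gamma\in V.$$
If $f_0$ is affine, this contradicts the case $d=1$. If it is not, moving it to the left gives a proper sum equal to zero, with the same contradiction. The Separation Theorem is proved. ∎

## IV. Proof of the Main Theorems.

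### A. The Uniqueness Theorem.

Let $V_0$ consist of the $f\in V$ with $f(0)=f'(0)=0$. A non-zero member of $V_0$ is non-affine, and related functions that vanish at the origin are proportional. So the Separation Theorem gives the following statement.

(1) Let $h_1,\dots,h_k\in\mathcal F$ be non-zero, pairwise non-proportional, and zero at the origin. If $\ell+\sum f_i(h_i)=0$, with $\ell$ affine and $f_i\in V_0$, then $\ell=0$ and every $f_i=0$.

In a reduced net, all the node functions $h_v$ vanish at the origin. They are also non-zero and pairwise non-proportional. Indeed, suppose this is known for the nodes preceding $v$. If $h_v=0$, or if $h_v=\lambda h_u$ with $u$ preceding $v$, expand by (I.A.5) and apply (1) to those nodes. We find that the row of $v$ is zero or proportional to that of $u$, contrary to (I.A.7).

Let two reduced nets have the same output. Call a node $u'$ of the second net a *partner* of the node $u$ of the first if $\tilde h_{u'}=\lambda_uh_u$ for some $\lambda_u\neq0$. By the preceding paragraph, each node of either net has at most one partner. Corresponding outputs are regarded as partners, with $\lambda=1$.

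Suppose $v$ and $v'$ are partners. Expand $\tilde h_{v'}-\lambda_vh_v=0$ by (I.A.5), combine the terms belonging to each pair of partners, and apply (1). We obtain three conclusions:

- $\tilde\ell_{v'}=\lambda_v\ell_v$;
- $\tilde f_{v'u'}(\lambda_uz)=\lambda_vf_{vu}(z)$ whenever $u,u'$ are partners;
- a node without a partner has zero entry in the row of $v$ or $v'$ in its own net.

By (I.A.8), each node is joined to an output by a chain of non-zero entries. Working backwards along such chains, we see from the third conclusion that every node of either net has a partner. Partnership is therefore a bijection, and the first two conclusions are (I.A.9). The nets are isomorphic. The converse was noted in Section I.A. ∎

### B. The Admissible Spaces.

We prove Theorem I.B.2. Each of the three spaces contains the affine functions and is invariant under real affine substitutions. We must check the condition on poles.

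(1) **Lemma.** *Let $f=\sum_kq_kp_k$ be a finite sum, with the $q_k$ polynomials and the $p_k$ periodic meromorphic functions. If the pole set $P$ of $f$ is non-empty and satisfies* (I.A.2)*, then it is striped.*

PROOF. Choose periods $\tau_k$ of the $p_k$. After changing signs, they all lie in one open half-plane whose boundary passes through $0$. Let $m$ exceed the degrees of the $q_k$, and write $U_\tau f(z)=f(z+\tau)$. For every integer $N\ge1$,
$$\prod_k(U_{N\tau_k}-1)^m f=0.$$
Let $E$ be the set of sums $\sum_kj_k\tau_k$ with $0\le j_k\le m$, not all zero. By our choice of signs, $0\notin E$. Expanding the product expresses $f(z)$ as a linear combination of the $f(z+Ne)$, $e\in E$. Hence $P$ meets $w+NE$ for every $w\in P$ and every $N\geq1$. In particular, $P$ is infinite.

Let $w\in P$ with $|w|\le\rho$. For some $e\in E$, at least $\lfloor\rho\rfloor/|E|$ of the integers $1\le N\le\rho$ satisfy $w+Ne\in P$. Thus $w$ lies on a progression with difference $e$ that contains at least $c\rho$ points of $P$ of modulus at most $C\rho$. Distinct progressions with the same difference are disjoint, so there are $O(n_P(C\rho)/\rho)$ such progressions. This is (I.A.3). ∎

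In cases (a) and (b), the bound (I.A.2) holds by finite order and by hypothesis respectively. By (1), it remains to show in these two cases that an entire member of the space is affine.

*CASE* (a). Let $f\in\mathcal V$ be entire. Then
$$G(z)=\bigl(f(z)-f(0)-f'(0)z\bigr)/z^2$$
is entire of finite order, and tends to zero outside a set of density zero. Fix $\varepsilon>0$. The subharmonic function $u=\log^+(|G|/\varepsilon)$ vanishes outside a set of density zero.

Let $M(R)$ be the maximum of $u$ on $|z|\le R$. The sub-mean value inequality on discs of radius $R$ gives $M(R)\le o(1)\,M(2R)$. Since $M$ grows at most polynomially, it vanishes identically. Thus $|G|\le\varepsilon$ for every $\varepsilon>0$, and $f$ is affine.

*CASE* (b). Suppose a finite sum $\sum p_j$ of the periodic functions described there is entire, with $p_j$ of period $ib_j$. Group the terms according to whether the $b_j$ are rational multiples of one another. The sum $G$ of each group is periodic.

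If $G$ had a pole, it would have a vertical progression of poles. On that vertical line, the poles of the other groups lie on finitely many progressions with incommensurable differences. Each of these meets the given progression at most once. So the poles could not all cancel, and $G$ must be entire.

Expand $G(z)=\sum_\lambda a_\lambda e^{\lambda z}$ in its Fourier series. The coefficient $a_\lambda$ is the mean of $G(z)e^{-\lambda z}$ over a common period of the group, on any line $\operatorname{Re}z=x$. Take $\lambda\ne0$, and let $\lambda x\to+\infty$, avoiding the poles and the finitely many exceptional sets.

The contribution of $p_j$ to the mean is zero unless $\lambda\in(2\pi/b_j)\mathbb Z$. In that case $|\lambda|\ge2\pi/b_j$, and the contribution tends to zero by the growth assumption. Hence $a_\lambda=0$. Every $G$ is constant, as required.

*CASE* (c). Let $Z\subset i\mathbb R$ be the periodic set in the statement. It is discrete, so it is a finite union of progressions with a common difference. By parity, a member of the space is either affine or of the form

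$$f(z)=\ell(z)+\sum_{j=1}^kc_j\,\sigma(a_jz+b_j),\tag{2}$$

with $\ell$ affine, $k\ge1$, $c_j\ne0$, $a_j>0$, and the pairs $(a_j,b_j)$ distinct. Its poles lie in the union of the sets $Z_j=(Z-b_j)/a_j$, hence on finitely many progressions.

Number the terms so that $a_1$ is largest. Let $iy_0$ be the point of $Z$ with least positive imaginary part, and put $w=(iy_0-b_1)/a_1\in Z_1$. The imaginary part of $a_jw+b_j$ lies in $(0,y_0]$. So $w\in Z_j$ forces $a_j=a_1$ and $b_j=b_1$, that is, $j=1$.

Let $i\tau$ be a common period of those $Z_j$ for which $a_j/a_1$ is rational. The progression $w+i\tau\mathbb Z$ lies in $Z_1$ and misses the other sets of this kind. It meets each remaining $Z_j$ in finitely many points. Therefore all but finitely many of its points are poles of $f$.

The pole set of $f$ thus has a counting function comparable to $\rho$, and lies on finitely many progressions. It is striped. In particular (2) is never affine, which proves the last assertion of the theorem as well. ∎

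### C. Ordinary Nets.

PROOF OF COROLLARY I.B.3. If (i) fails, some neuron is constant. If (ii) fails, a non-trivial combination of the neurons in one class is an affine function of their common parents. None of those parents belongs to the class, since no neuron is its own parent. In both cases we have a linear dependence.

Assume (i) and (ii), and argue by induction along the list of neurons. Suppose that $1$, the inputs and the neurons preceding $v$ are independent. Then the functions $g_u$, for $u$ up to and including $v$, are non-constant. Two of them are related only if their weight vectors are proportional.

Take a linear relation among $1$, the inputs and these neurons, and group the neurons into classes. By (ii), each class with a non-zero coefficient contributes a term $f(h)$ with $f$ non-affine. If there were any such class, we would have an affine proper sum, contrary to the Separation Theorem. So the relation is trivial. ∎

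PROOF OF COROLLARY I.B.4. Work with the space (I.B.2c). We first note the following.

(1) If $g_1,\dots,g_k\in\mathcal F$ are non-constant and $g_i\ne\pm g_j$ for $i\ne j$, then $1,t_1,\dots,t_d,\sigma(g_1),\dots,\sigma(g_k)$ are linearly independent.

Indeed, in a linear relation we group the related $g_i$. Each group contributes a term $f(h)$. By the last assertion of Theorem I.B.2, $f$ is non-affine unless all the coefficients of the group vanish. The Separation Theorem then gives (1).

By (1) and induction along the list, the functions $g_v$ in either net are non-constant and distinct up to sign. Call neurons $v,v'$ of the two nets partners if $\tilde g_{v'}=\varepsilon_vg_v$ with $\varepsilon_v=\pm1$. Then $\tilde x_{v'}=\varepsilon_vx_v$. Give the inputs and outputs the sign $+1$.

Apply (1) to the equality of two corresponding outputs, or to $\tilde g_{v'}=\varepsilon_vg_v$. It shows that every neuron occurring there with non-zero weight has a partner, and that
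$$\tilde\theta_{v'}=\varepsilon_v\theta_v,\qquad \tilde\omega_{v'u'}=\varepsilon_v\,\omega_{vu}\,\varepsilon_u.$$
Every neuron is joined to an output by a chain of non-zero weights. Working backwards along these chains, we find that all neurons of both nets have partners. The displayed equations are the required relabelling and sign changes. ∎
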